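# Keeping Your Friends Honest: Tight Lower Bounds for Land Allocation with Friends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the land allocation model of Elkind, Patel, Tsang and Zick, in which each buyer has at most one friend and gains $\varphi$ from living next to her. For binary plot values and $\varphi>1$, they gave a mechanism that approximates the optimal social welfare within a factor of $2\varphi+2$, while their lower bound for truthful mechanisms is below $3/2$. In this setting, we prove that *every* mechanism that is universally truthful (for values and friendships) and universally Pareto optimal has approximation ratio exactly $2\varphi+1$. We also settle the complexity of choosing a plot under serial dictatorship, for which they had only a PSPACE upper bound. With general plot values, the problem is PSPACE-complete for every fixed $\varphi>0$, both when the picking order is known and when it is uniformly random and hidden.

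## 1 Introduction

Picture a village in which only two of the new plots share a border, and one of those two has a view that everybody wants. Two of the buyers are sisters, who care far more about being neighbors than anybody cares about the view. The council would like to give them the adjacent plots, but it knows neither who the sisters are nor what the buyers like.

It could let the buyers choose in turn, and then each sister must predict what will be left for the other. Or it could collect reports and favor declared friends, and then a false friendship may be a way to get a better plot. Elkind et al. [7] modeled both difficulties and designed mechanisms to cope with them. We ask *how much of each difficulty is unavoidable*.

### 1.1 Our Contributions

Throughout, each agent has at most one friend, and all friendships have the same publicly known weight $\varphi$.

We first consider picking in turn, with general plot values. Elkind et al. [7, Section 4.1] remark that PSPACE is the best upper bound they could obtain for an agent's decision problem. We prove a matching lower bound for every fixed $\varphi>0$. With a known order, it holds on plot graphs of maximum degree 1. With a hidden, uniformly random order, it holds on plot graphs of maximum degree 3.

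We then turn to social welfare, for binary values and $\varphi>1$. The mechanism On-CA-RSD\* of [7] is a $(2\varphi+2)$-approximation. The lower bound in [7], which applies to all truthful mechanisms, is $1+1/(2\varphi)$. We show that once Pareto optimality is required, the upper bound can be improved by exactly 1: every universally truthful, universally Pareto optimal mechanism has ratio $2\varphi+1$. This is also the guarantee of an arbitrary Pareto optimal allocation, so neither randomization nor unlimited computation helps. In contrast, if friendships are public, a truthful and Pareto optimal mechanism achieves $2+2/\varphi$. We make no running-time claims for these upper bounds.

### 1.2 Related Work

Aziz [1] shows that truthfulness, Pareto optimality and individual rationality are incompatible when buyers may declare plots or neighbors unacceptable. Hosseini et al. [9] study roommates and rooms with binary additive utilities, and rule out truthful approximation ratios below $3/2$. In house allocation without friends, Krysta et al. [12] show that deterministic truthful mechanisms cannot beat the factor 2 that every Pareto optimal matching achieves for matching size. There, unlike here, universally truthful mechanisms do better.

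With a fixed order of moves, computing subgame perfect equilibria is PSPACE-hard in scheduling and congestion games [13], sequential allocation [8, 10] and sequential matching [11]. Like Kawase et al. [11], we encode quantified formulas using logic gates. Bahmani et al. [3] prove PSPACE-hardness for two-player graph games in which coin tosses decide who controls a node. In their games the graph orders the decisions, whereas in ours the order itself is random. Without friends, the outcome probabilities of random serial dictatorship are #P-hard to compute [2], but an agent's optimal pick is trivial.

## 2 Model and Preliminaries

There are $n$ agents and $n$ plots, and the plots are the vertices of an undirected *plot graph*. An *allocation* $A$ is a bijection from agents to plots. Agent $i$ has a rational value $u_i(v)\in[0,1]$ for each plot $v$. An instance is *binary* if all values lie in $\{0,1\}$.

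Friendships are reciprocal, and each agent has at most one friend. Two friends are *united* if their plots are adjacent. The utility of $i$ is $u_i(A(i))$, plus a rational bonus $\varphi>0$ if she is united with her friend. We write $\mathrm{SW}(A)$ for the sum of utilities and $\mathrm{OPT}$ for its maximum. An allocation is *Pareto optimal (PO)* if no allocation is weakly better for all agents and strictly better for one.

**Picking games.** Under *serial dictatorship* (SD), agents pick free plots one at a time in a known order. Under *random serial dictatorship* (RSD), each next agent is drawn uniformly from those who remain. The instance and all past picks are common knowledge. Agents maximize expected utility by backward induction, breaking ties by a fixed order on plots.

**Mechanisms.** A *type* $(u,f)$ consists of a valuation and the name of a friend, or $f=\varnothing$. A deterministic mechanism knows the plot graph and $\varphi$, and maps each profile of reported types to an allocation. It is *truthful* if no agent can gain by misreporting her type, whatever the others report. It is *PO* if its output is PO whenever the reported friendships are reciprocal.

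A randomized mechanism is *universally truthful and universally PO* if it is a distribution over deterministic mechanisms with both properties. Its *approximation ratio* is the supremum of $\mathrm{OPT}/\mathbb E[\mathrm{SW}]$ over binary instances with $\mathrm{OPT}>0$.

## 3 Optimal Picks under Serial Dictatorship

In SD-Pick, we are given an instance, an order and a plot $v$, and ask whether the first agent picks $v$. In RSD-Pick, we are given an instance, an agent $i$ and a plot $v$, and ask whether $i$ picks $v$ if she is drawn first.

Both problems are in PSPACE. The game tree has linear depth and all expected utilities have polynomial bit length, so the tree can be evaluated depth-first. Our reductions start from quantified Boolean formulas [14] and do not depend on the tie-breaking rule.

### 3.1 Known Order

**Theorem 3.1.** *For every fixed $\varphi>0$, SD-Pick is PSPACE-complete, even if the plot graph has maximum degree 1.*

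*Proof.* Consider a formula $\exists x_1\forall x_2\cdots\exists x_m\,\psi$, where $m$ is odd and $\psi$ is in CNF. There are $m+1$ rounds. The *options* of round $t\le m$ are $O_t=\{x_t,\neg x_t\}$, and $O_{m+1}$ is the set of clauses. For each option $o$ we create two disjoint edges, $\{p_o,q_o\}$ and $\{r_o,r'_o\}$.

In each pair of friends, the earlier agent is the *leader* and the later one is the *follower*. Every agent has her own *home* plot. A leader's home is adjacent to one new plot, and all other homes are isolated.

Every agent also has a list. She assigns positive, strictly decreasing values below $\min\{1,\varphi\}$ to the plots on her list followed by her home, and value 0 to all other plots. Followers have empty lists. The other lists are as follows.

| Agent | Friend | List |
|---|---|---|
| $a_t$, for $t\le m+1$ | $b_t$ | all $p_o$ with $o\in O_t$ |
| $c_o$, for each option $o$ | $d_o$ | $p_o$, then $r_o$ |
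| $e_o$, for $o\in O_t$, $t\ge2$ | none | $r'_o$, then all $q_{o'}$ with $o'\in O_{t-1}$ |
| $g_C$, for each clause $C$ | none | $r_C$, then all $r_{\neg\ell}$ with $\ell\in C$ |
| $z_1,\dots,z_m$ | none | $r_\ell$ for all literals $\ell$, then $q_C$ for all clauses $C$ |

In round $t$, agent $a_t$ picks first. Next come the agents $c_o$ with $o\in O_t$, each immediately followed by $d_o$, and then the agents $e_o$ with $o\in O_t$. After the last round come the agents $g_C$, then $z_1,\dots,z_m$, and then the agents $b_t$. Finally, friendless dummy agents take the remaining plots.

Call a history *orderly* if every agent so far took a listed plot, her home, or (if she is a follower) the plot next to her leader. By backward induction, play from an orderly history stays orderly until the dummies start:

- A friendless agent takes her first free listed plot, or else her home.
- A follower joins her leader if she can, and otherwise takes her home.
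- A leader gets more than $\varphi$ from her home, since her follower will join her there. She gets at most $\varphi$ from any plot of value 0.

Thus $a_t$ either *chooses* an option $o$ by taking $p_o$, or *resigns* by taking her home. She resigns if and only if no choice would unite her with $b_t$.

After her pick, the pair $c_o,d_o$ fills $\{p_o,q_o\}$ if $o$ was not chosen, and fills $\{r_o,r'_o\}$ if it was. Hence $q_o$ remains free only for the chosen option, and $e_o$ gets $r'_o$ unless $o$ was chosen. So if $a_t$ chooses $o$ and $t\le m$, then $q_o$ is taken in round $t+1$ exactly when $a_{t+1}$ chooses an option. That is, *$a_t$ is then united with $b_t$ if and only if $a_{t+1}$ resigns.*

Now suppose that $a_1,\dots,a_m$ have chosen literals, which we regard as true, and that $a_{m+1}$ chooses a clause $C$. The free plots $r_\ell$ are those of the $m$ false literals. Each $g_{C'}$ with $C'\ne C$ takes $r_{C'}$. Agent $g_C$ takes one of the $m$ free plots $r_\ell$ if and only if $C$ is satisfied, and exactly in this case $z_m$ takes $q_C$. Hence $a_{m+1}$ resigns if and only if $\psi$ is true.

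By backward induction, once $x_1,\dots,x_{t-1}$ are set, $a_t$ resigns if and only if the remaining formula is false (for odd $t$) or true (for even $t$). So $a_1$ picks her home if and only if the input formula is false. Since PSPACE is closed under complement, the result follows. ∎

### 3.2 Hidden Random Order

A random order destroys the construction above. However, an instance can impose an order on its own decisions.

**Theorem 3.2.** *For every fixed $\varphi>0$, RSD-Pick is PSPACE-complete, even if the plot graph has maximum degree 3.*

The proof is in Appendix A. It uses a large population of friendless agents, who consume plots in a common order and so act as a clock. Each decision is entrusted to many identical pairs of friends. They become interested in a contested plot only once the clock has removed their favorite plots. They lose interest soon afterwards, because too little time remains for a friend to arrive.

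## 4 Social Welfare Maximization

Our hard instance is that of [7, Example 5.1], where it is used against particular variants of RSD. We show that it defeats every universally truthful, universally PO mechanism.

**Theorem 4.1.** *Let $\varphi>1$ and $n\ge3$, and let the plot graph consist of one edge and $n-2$ isolated plots. For every universally truthful, universally PO mechanism for binary valuations, there is a binary instance with*
$$\mathrm{OPT}=2\varphi+1\qquad\text{and}\qquad \mathbb E[\mathrm{SW}]\le 1+\frac{4\varphi}{n-1}.$$

*Proof.* Let the edge be $\{x,y\}$. Let $X$, $Y$ and $W$ be the valuations that equal 1 exactly on $\{x\}$, $\{y\}$ and $\{x,y\}$, respectively. In the instance $I_{ij}$, all agents have valuation $Y$, and $i,j$ are the only friends. Its welfare is $2\varphi+1$ if they are united, and 1 otherwise.

Fix a deterministic, truthful, PO mechanism $M$. Let $w(i)$ be the agent who receives $y$ when $i$ reports $(X,\varnothing)$ and everybody else reports $(Y,\varnothing)$. Call a pair $\{i,j\}$ *exceptional* if $w(i)=j$ or $w(j)=i$. At most $n$ pairs are exceptional.

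We claim that $M$ unites $i$ and $j$ in $I_{ij}$ only if $\{i,j\}$ is exceptional. Suppose that it unites a pair that is not. Fix all other reports at $(Y,\varnothing)$, and write $M[s;t]$ for the outcome when $i$ reports $s$ and $j$ reports $t$.

*Step 1.* In $M[(X,\varnothing);(X,\varnothing)]$, plot $x$ goes to $i$ or $j$. Otherwise its holder values it at 0, and swapping her with $i$ is a Pareto improvement. By symmetry, assume that it goes to $j$.

*Step 2.* In $M[(X,\varnothing);(W,i)]$, plot $x$ also goes to $j$. Indeed, $j$ does not receive $y$ there: as $w(i)\neq j$, she would otherwise gain by reporting $(W,i)$ when her type is $(Y,\varnothing)$. Nor does she receive an isolated plot: by Step 1, she would then gain by reporting $(X,\varnothing)$ when her type is $(W,i)$.

*Step 3.* In $M[(X,j);(W,i)]$, plot $x$ goes to $i$. By assumption, the pair is united in $M[(Y,j);(Y,i)]$. It is therefore united in $M[(X,j);(Y,i)]$, since otherwise $i$, with type $(X,j)$, would get at most 1 and could get at least $\varphi>1$ by reporting $(Y,j)$. The same argument for $j$ shows that the pair is united in $M[(X,j);(W,i)]$. If $i$ held $y$ and $j$ held $x$ there, swapping them would be a Pareto improvement.

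Now let $i$ have type $(X,\varnothing)$, and let $j$ report $(W,i)$. By Step 2, the truth gives $i$ utility 0. By Step 3, reporting $(X,j)$ gives her utility 1. This contradicts truthfulness and proves the claim.

Thus each deterministic mechanism in the support unites the friends in at most $n$ of the $\binom n2$ instances $I_{ij}$. By averaging, in some instance they are united with probability at most $2/(n-1)$. ∎

**Remark 4.2.** The proof uses Pareto optimality only to exclude improving swaps of two agents.

It also covers mechanisms for general valuations that are PO only on *generic* instances, the setting of the Pareto optimality proofs in [7]. For $\varphi>1$, generic means that no agent values two plots equally. Perturb $X,Y,W$ within $[0,1]$ by at most $1/n^2$ to remove ties, making $x$ the worst plot under $Y$ and making $W(y)>W(x)$. All the swaps and deviations above remain improving, and the welfare in $I_{ij}$ changes by at most $1/n$. So such mechanisms lose a factor of $2\varphi+1-o(1)$ on nearly binary instances.

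Next, we show that Pareto optimality alone gives the matching guarantee.

**Theorem 4.3.** *If $\varphi>1$, every PO allocation $A$ of a binary instance satisfies $\mathrm{SW}(A)\ge \mathrm{OPT}/(2\varphi+1)$.*

*Proof.* Let $a_0$ be the number of pairs united in $A$ whose members both value their plots at 0. Let $a_1$ be the number of other united pairs, and let $b$ be the number of remaining agents who value their plots at 1. Then
$$\mathrm{SW}(A)\ge 2\varphi a_0+(2\varphi+1)a_1+b.$$
Suppose that an optimal allocation unites $c$ pairs and gives $w$ agents a plot of value 1, so that $\mathrm{OPT}=2\varphi c+w$.

We first show that
$$w\le b+4(a_0+a_1).\tag{1}$$
Take the bipartite graph that joins agents to the plots they value at 1. Delete the members of the pairs united in $A$, along with their plots. The $b$ agents and their plots form a matching in what remains. This matching is maximum, since an augmenting path would yield a Pareto improvement. We deleted $4(a_0+a_1)$ vertices, so (1) follows.

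We next show that
$$c\le a_0+2a_1+b.\tag{2}$$
This is clear if $A$ unites all pairs, so suppose that friends $i,j$ are not united. Delete from the plot graph the plots of the $a_1$ pairs and of the $b$ agents. If $a_0+1$ disjoint edges remained, we could move the $a_0$ pairs and the pair $i,j$ onto them, keep the other holders of deleted plots in place, and assign everybody else arbitrarily. Nobody would lose, and $i$ and $j$ would gain because $\varphi>1$. Hence at most $a_0$ disjoint edges remain, which gives (2).

Combining (1) and (2),
$$\mathrm{OPT}\le(2\varphi+4)a_0+(4\varphi+4)a_1+(2\varphi+1)b.$$
For $\varphi>1$ we have $2\varphi+4\le2\varphi(2\varphi+1)$ and $4\varphi+4\le(2\varphi+1)^2$. So the right-hand side is at most $(2\varphi+1)\mathrm{SW}(A)$. ∎

Truthful PO mechanisms exist. As Aziz [1] notes, one can use serial dictatorship over whole allocations. This mechanism, which we call Lex, fixes an order of the agents and lexicographically maximizes the vector of reported utilities. It is clearly PO. It is truthful because an agent cannot affect the set of allocations that are lexicographically best for her predecessors, and the truth gives her the best utility in that set.

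**Corollary 4.4.** *For binary valuations and $\varphi>1$, universally truthful, universally PO mechanisms exist, and each has approximation ratio exactly $2\varphi+1$.*

The dependence on $\varphi$ comes from having to elicit friendships. To see this, we combine Lex with the friends-first idea of [7].

**Proposition 4.5.** *For binary valuations, $\varphi>1$ and public friendships, there is a deterministic, truthful, PO mechanism with approximation ratio at most $2+2/\varphi$.*

*Proof.* Run Lex with all agents who have friends placed first. Keep the notation above, and let $a=a_0+a_1$. If all pairs are united, then $c\le a$. Otherwise, consider the first agent who is separated from her friend. All her predecessors belong to united pairs. So every edge meets a plot of a united pair, as otherwise moving her and her friend onto it would be a lexicographic improvement. In both cases $c\le2a$. By (1),
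$$\mathrm{OPT}\le(4\varphi+4)a+b\le(2+2/\varphi)\,\mathrm{SW}(A).\qquad∎$$

## 5 Conclusions and Future Work

Our results support two features of the approach in [7]. Unless P = PSPACE, serial dictatorship must be modified if agents are to compute optimal picks efficiently. For binary values and $\varphi>1$, a welfare loss linear in $\varphi$ is unavoidable under universal truthfulness and universal Pareto optimality.

Theorem 4.1 does not cover mechanisms that are truthful only in expectation, that know the plot values, or that give up Pareto optimality. It would be interesting to know whether lotteries in the spirit of [4], or market mechanisms in the spirit of [5], can avoid the loss. We also do not know the complexity of RSD-Pick on plot graphs of maximum degree 1, a case that includes the assignment of double rooms [6].

## A Omitted Proofs from Section 3

We prove Theorem 3.2 by showing that a deterministic game is PSPACE-hard and then simulating it under RSD.

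### A.1 Entry Games

An *entry game* is a graph $H$ on $[L]=\{1,\dots,L\}$. Each vertex $v$ has a *lifetime* $\lambda(v)\in[L]$ and a *threshold* $\theta(v)\in[L]$, subject to
$$\lambda(w)\le\theta(v)\quad\text{for every neighbor } w>v. \tag{3}$$
The *supports* of $v$ are its neighbors $w$ with $\lambda(w)\ge\theta(v)$.

The vertices are considered in order. Each is taken if and only if, were it taken, one of its supports would be free at the end. Formally, for a set $S\subseteq[v-1]$ of taken vertices, we define the final set $F_v(S)$ recursively, with $F_{L+1}(S)=S$. Vertex $v$ is *viable at $S$* if one of its supports lies outside $F_{v+1}(S\cup\{v\})$. If it is viable, $F_v(S)=F_{v+1}(S\cup\{v\})$. Otherwise, $F_v(S)=F_{v+1}(S)$.

**Lemma A.1.** *Deciding whether vertex 1 is viable at $\emptyset$ is PSPACE-hard, even if $H$ has maximum degree 3.*

*Proof.* Consider a formula $Q_1x_1\cdots Q_mx_m\,\psi$, where $Q_1=\exists$ and $x_1$ does not occur in $\psi$. Build a circuit of one- and two-input NOR gates $g_1,\dots,g_\gamma$, in topological order, on inputs $p_1,\dots,p_m$. For each $t$, it has an output gate $w_t$ that computes $\psi$ if $Q_t=\exists$, and $\neg\psi$ otherwise.

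The graph $H$ consists of the wires and, for each $t$, a path $p_t,q_t,o_t,w_t$ through two new vertices. By inserting pairs of one-input gates, we can ensure maximum degree 3. Order the vertices as $p_1,q_1,\dots,p_m,q_m,g_1,\dots,g_\gamma,o_1,\dots,o_m$. The following parameters satisfy (3).

| Vertex | $\lambda$ | $\theta$ | Supports |
|---|---|---|---|
| $p_t$ | $\gamma+2$ | $\gamma+3$ | $q_t$ |
| $q_t$ | $\gamma+3$ | $1$ | $p_t,o_t$ |
| $g_j$ | $\gamma+2-j$ | $\gamma+3-j$ | its inputs |
| $o_t$ | $1$ | $1$ | $q_t,w_t$ |

Read "free" as true, with $p_t$ representing $x_t$. A gate stays free exactly when none of its inputs is free, so the gates evaluate the circuit.

We claim that, whichever vertices before $p_t$ are taken, the final value of $\psi$ equals the value of $Q_tx_t\cdots Q_mx_m\,\psi$ under the given $x_1,\dots,x_{t-1}$. We use backward induction, the claim being trivial once all variables are set.

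Suppose that $p_t$ is taken. If $q_t$ is also taken, then $o_t$ stays free exactly when $w_t$ is false. By induction, $q_t$ is therefore viable exactly when setting $x_t$ to false loses for $Q_t$. Hence $p_t$ is viable exactly when setting $x_t$ to false wins for $Q_t$. So $x_t$ is set optimally, which proves the claim. In particular, $p_1$ is viable if and only if the formula is true. ∎

Call $S\subseteq[v]$ *$v$-closed* if, for every $u\in[v]\setminus S$, all neighbors of $u$ with lifetime above $\theta(u)$ lie in $S$. If $S$ is $(v-1)$-closed, then $S\cup\{v\}$ is $v$-closed. If moreover $v$ is not viable at $S$, then $S$ itself is $v$-closed. Indeed, by (3), a neighbor of $v$ with lifetime above $\theta(v)$ precedes $v$, so if it were outside $S$ it would remain a free support.

### A.2 The Instance

Given an entry game, set
$$\delta=\frac1{1000L^3\lceil\varphi\rceil},\quad J=\delta^{-2},\quad K=(L+2)J,\quad Z=2LK,$$
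$$B=8Z,\quad h=9LB,\quad n=h/\delta,\quad \varepsilon=25L^2\delta.$$
Then $n$ is polynomial in $L$, and
$$\varphi\delta<\tfrac12\min\{1,\varphi\},\qquad L+Z+2\delta h+\varepsilon h<B. \tag{4}$$
Let $s_v=4(v-1)B$ and $\tau_r=4(L+r)B$, so that $\tau_0=s_{L+1}$. A *step* is one draw and one pick. *Phase $v$* consists of steps $s_v+1,\dots,s_{v+1}$. Put
$$D_v=\tau_{\theta(v)}-s_v-2B\in[6B,h].$$

There are $n$ plots. The *core* plots form a copy of $H$, and all others are isolated.

For each $v\in[L]$ there are $K$ pairs of friends of *role* $v$. Each pair has a designated leader and follower, either of whom may be drawn first. Each of these $Z$ agents has her own *home*. Each leader of a role $v\ge2$ also has her own *waiting plot*. Their nonzero values are as follows:

- A follower values her home at $\frac12\min\{1,\varphi\}$.
- A leader of role $v$ values her waiting plot at 1, her home at $\frac12$, and core plot $v$ at $\frac12-\varphi D_v/n$.

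The other $n-Z$ agents are friendless *clock agents*, who share a strict ranking of all plots. In this ranking, the waiting plots of role $v$ occupy positions $s_v+1,\dots,s_v+K$. Core plots of lifetime $r$ occupy positions in $(\tau_r,\tau_r+L]$. The homes come last, after position $h$. Filler plots occupy all remaining positions.

### A.3 Equilibrium Play

We use two facts.

**(F1)** A clock agent always takes her best free plot. So the plot in position $j$ is not taken by a clock agent before step $j$, and it is gone by the end of step $j+Z$, whatever the other agents do. In particular, the core is full by step $h$.

**(F2)** Let $k\le j\le h$. Given the first $k$ steps, an undrawn agent is drawn by step $j$ with probability $p=(j-k)/(n-k)$. Hence $p\le\delta$ and $j-k\le np\le j-k+2\delta h$.

A leader is *fresh* if her follower is undrawn. A history of at most $h$ steps is *orderly* if it satisfies the following conditions:

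- Every clock agent took her best free plot.
- Every follower took her home or joined her already placed leader.
- Every leader of role $v$ took her waiting plot, her home or, if she was fresh, plot $v$.

Up to step $h$, equilibrium play keeps an orderly history orderly. Indeed, by (F1) and (F2), an agent who picks before her friend expects at most $\varphi\delta$ from friendship. By (4), a follower therefore takes her home unless she can join her placed leader, in which case she does so. A leader takes her waiting plot if it is available. Failing that, she takes her home if she is not fresh or if $v$ is taken.

In the remaining case we call the leader *active*. She chooses between her home and $v$. If $P$ is the probability that she will be united after taking $v$, then
$$\text{she takes } v \text{ if } nP>D_v,\text{ and her home if } nP<D_v. \tag{5}$$

**Lemma A.2.** *Suppose that a leader of role $u$ is drawn at a step $k\in(s_{u+1},h]$ after an orderly history, and that no neighbor of $u$ with lifetime above $\theta(u)$ is free. Then she does not take $u$.*

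*Proof.* We may assume that she is active. All neighbors of $u$ are gone by step $\tau_{\theta(u)}+L+Z$. By (F2) and (4),
$$nP\le\max\{0,\ \tau_{\theta(u)}+L+Z-k\}+2\delta h<D_u.\qquad∎$$

Call an orderly history *$v$-regular* if:

- its next step lies in phase $v$;
- the set $S$ of taken core plots is a $(v-1)$-closed subset of $[v-1]$;
- all occupants of $S$ are leaders whose followers are undrawn;
- at most $vJ$ non-clock agents have been drawn.

**Lemma A.3.** *Suppose that an active leader of role $v$ is drawn at step $k$ after a $v$-regular history. If $v$ is not viable at $S$, she does not take $v$. If $v$ is viable at $S$ and $k\le s_v+B$, she takes $v$.*

*Proof.* We use downward induction on $v$. Suppose that she takes $v$, and let $f$ be her follower. Follow equilibrium play until $f$ is drawn, step $h$ ends, or one of the following *accidents* occurs:

1. The follower of another leader in the core is drawn.
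2. The $J$-th non-clock agent after step $k$ is drawn.
3. For some $u>v$, the steps in $(s_u+B/2,\ s_u+B]$ end without a fresh leader of role $u$ having been drawn in them.

*Accidents are rare.* The core holds at most $L$ leaders, so the first accident has probability at most $L\delta$. By Markov's inequality, the second has probability at most $Z\delta/J=2L(L+2)\delta$.

Before we stop, at most $(v+1)J$ non-clock agents have been drawn, so every role retains at least $J$ entirely undrawn pairs. We therefore stop at the third accident with probability at most
$$L(1-J/n)^{B/2}\le\frac{2Ln}{JB}=18L^2\delta.$$
The three bounds sum to at most $\varepsilon$.

Let $E$ be the event that an accident occurs at a step before $f$ is drawn, and $f$ is then drawn by step $h$. Applying (F2) at the first accident gives
$$\Pr[E]\le\varepsilon\delta=\varepsilon h/n. \tag{6}$$

*Until we stop, the core follows the entry game.* We argue phase by phase, maintaining closedness. During a phase $u\ge v$, no clock agent or follower takes a core plot. Leaders of later roles still have their waiting plots, by (F1). Leaders of earlier roles stay out of the core, by closedness and Lemma A.2. So $u$ is the only core plot that can be taken in this phase.

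For $u>v$, the history in phase $u$ is $u$-regular for as long as $u$ is free, so the induction hypothesis applies. If $u$ is not viable, it stays free. If it is viable, it is taken at the latest by the first fresh leader of role $u$ drawn in $(s_u+B/2,\ s_u+B]$. Her waiting plot is gone because $K+Z\le B/2$. In both cases the taken set is $u$-closed at the end of the phase.

Thus, unless we have stopped, the taken set after step $\tau_0$ is $T=F_{v+1}(S\cup\{v\})$. By Lemma A.2, only clock agents take core plots from then until we stop.

*The leader's payoff.* Let $r$ be the largest lifetime of a neighbor of $v$ outside $T$, with $r=0$ if there is none. Suppose that $E$ does not occur. By (F1), $f$ cannot join her leader if she is drawn after step $\tau_r+L+Z$. If $r\ge1$ and she is drawn by step $\tau_r$, she does join her. Hence (F2), (4) and (6) give
$$nP<\tau_r-k+B,\qquad\text{and}\qquad nP>\tau_r-k-B\ \text{ if } r\ge1.$$

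If $v$ is not viable, then $r<\theta(v)$. As $k>s_v$, we get $nP<\tau_{\theta(v)}-s_v-3B<D_v$. If $v$ is viable, then $r\ge\theta(v)$, and $k\le s_v+B$ gives $nP>D_v$. The lemma follows from (5). ∎

*Proof of Theorem 3.2.* The empty history is 1-regular, and a leader of role 1 who is drawn first is active. By Lemma A.3, she picks core plot 1 if and only if vertex 1 is viable at $\emptyset$. The instance can be built in polynomial time, and its plot graph is $H$ together with isolated plots. Hardness follows from Lemma A.1. ∎
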